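# A LEVENBERG-MARQUARDT METHOD WITH MOMENTUM AND THE OPTIMAL DETERMINISTIC COMPLEXITY OF HIGH-DIMENSIONAL QUADRATIC AND SMOOTH SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ have an $L$-Lipschitz Jacobian $J$, and put $h=L\|F(x_0)\|/\sigma^2$. Methods of Levenberg-Marquardt (LM) type reach a $\sigma$-stationary point of $\|F\|$ in $O(h)$ evaluations of $F$ and $J$. We prove that for systems of quadratic equations the optimal order, among deterministic methods in unrestricted dimension, is $h^{5/6}$. We also determine the optimal order for every Hölder smoothness between two and four. One LM method with momentum attains all these bounds. It needs only $L$, and its bound contains no logarithm and does not involve $\|J\|$. The same orders govern the global phase of solving $F(x)=0$ when $\|J^TF\|\ge\sigma\|F\|$ on the initial level set. Near a solution that satisfies the local error bound condition, the method converges quadratically.

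**Key words:** *nonlinear equations, quadratic equations, Levenberg-Marquardt method, momentum, global complexity, lower bound*

**Mathematics Subject Classification:** *65H10, 65K05, 65Y20, 90C30*

## 1 Introduction

We study the system

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has a Jacobian $J$ that is Lipschitz continuous with constant $L>0$. The solution set is denoted by $X^*$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For a starting point $x_0$ we write $\rho_0=\|F(x_0)\|$ and $\mathcal L=\{x:\|F(x)\|\le\rho_0\}$.

The Levenberg-Marquardt (LM) step at a point $y$ is

$$d=-\big(J(y)^TJ(y)+\lambda I\big)^{-1}J(y)^TF(y).\tag{1.2}$$

Yamashita and Fukushima [18] and Fan and Yuan [6] proved quadratic convergence under the local error bound condition. Fan [5] obtained cubic convergence by using each Jacobian twice, and Fan and Zeng [7] introduced a correction step. Huang and Ma [8] combined both devices with an LM parameter built from earlier residuals. These modifications aim to save Jacobian evaluations. A higher local order, however, shortens only the final phase, which already takes $O(\log\log(1/\varepsilon))$ steps.

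To measure the global phase, we call $x\in\mathcal L$ **$\sigma$-stationary** if some $w\in\mathbb R^m$ satisfies

$$\|F(x)-w\|\le\sigma^2/L,\qquad \|J(x)^Tw\|\le\sigma\|w\|.\tag{1.3}$$

The choice $w=F(x)$ gives the scaled gradient test of Cartis, Gould and Toint [3]. The choice $w=0$ says that the residual is small.

The standard global bounds for methods of LM type grow like the inverse square of the tolerance; see Nesterov [16], Ueda and Yamashita [17], and also [4, 13]. In the scaling (1.3), Nesterov's bound has order $L\rho_0/\sigma^2$. Yudin and Gasnikov [19] give lower bounds and matching algorithms for Gauss-Newton methods, with hard instances consisting of one equation.

In smooth minimization, extra smoothness permits better exponents. Carmon, Duchi, Hinder and Sidford [1] obtained $7/4$ and $5/3$, with a logarithmic factor, for Lipschitz second and third derivatives respectively. Li and Lin [11] removed the logarithm in the first case, and Marumo and Takeda [12] treated Hölder continuous Hessians. Lower bounds were proved in [2] and made sharp by Zhou [20].

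These results do not settle the complexity of (1.1). When applied to $\frac12\|F\|^2$, the upper bounds grow with $\|J\|$, which the LM step is designed to avoid. The lower bounds concern nonquadratic scalar functions and an oracle that returns one gradient, whereas a Jacobian contains the gradients of all the equations. We therefore ask how many Jacobians the global phase really requires, in particular when the equations are quadratic.

Suppose that $F$ has Hölder smoothness $p\in[2,4]$ with constant $H$, as in Assumption 3.2 below. Define

$$h=\frac{L\rho_0}{\sigma^2},\qquad \chi(\sigma)=\frac{H\sigma^{p-2}}{L^{p-1}},\qquad \mathcal N(\sigma)=h^{5/6}+h\min\{1,\chi(\sigma)\}^{\frac1{2p-2}}.\tag{1.4}$$

For $H>0$ and $p=2,3,4$, this grows like $\sigma^{-2}$, $\sigma^{-7/4}$ and $\sigma^{-5/3}$. Quadratic systems have $H=0$ for $p>2$, so that $\mathcal N(\sigma)=h^{5/6}$. Our contributions are the following.

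- We give an LM method that uses $L$, but not $p$, $H$ or the tolerance. For every $\sigma\le\sqrt{L\rho_0}$ it generates a $\sigma$-stationary point within $O(\mathcal N(\sigma))$ evaluations. The implied constant is absolute.
- If $\|J^TF\|\ge c\|F\|$ on $\mathcal L$, the method solves (1.1) in $O(1+\mathcal N(c))$ evaluations followed by a quadratically convergent phase. Local quadratic convergence needs only the local error bound condition in place of this inequality.
- For large $h$, we prove matching lower bounds for all deterministic methods in sufficiently high dimension. They hold both for stationarity and for halving the residual under the inequality above. Since one hard family is quadratic, no further smoothness can improve the exponent $5/3$.

Our starting point is the correction in [8]. It adds $\lambda$ times an earlier step to the right-hand side of the LM system, which moves the center of the regularization along that step. We let such a displacement accumulate as momentum. As in [8], we also take the LM parameter from an earlier residual and spend extra function values.

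Several other ideas are borrowed. The decreasing momentum and the summation in Lemma 3.3 adapt the analysis of convex gradient minimization in [9, 10], with a relative-error correction in the spirit of [14]. Searching along lines on which convexity may fail comes from [1]. The lower bound uses the resisting oracle of [15] and the scalar potential of [2], and it delays information by blocks, as [20] does.

Section 2 states the method. Sections 3 and 4 treat its global complexity and its convergence to solutions. Section 5 constructs the worst-case problems, and Section 6 concludes.

## 2 Levenberg-Marquardt Method with Momentum

We use the merit function $\Psi(x)=\frac12\|F(x)\|^2$. Given $y$ and the step $d$ in (1.2), set

$$z=y+d,\qquad w=F(y)+J(y)d,\qquad g=\lambda^{-1}J(z)^Tw.\tag{2.1}$$

Since $J(y)^Tw=-\lambda d$, we have

$$g=-d+\lambda^{-1}\big(J(z)-J(y)\big)^Tw.\tag{2.2}$$

Thus $-g$ is a corrected LM step. The momentum is a weighted average of these vectors.

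**Algorithm 2.1.** (LM method with momentum)

**Step 1** Choose $x_0$. Set $\sigma=\sqrt{L\rho_0}$, $K=1$ and $t=0$.

**Step 2** Let $\rho=\|F(x_t)\|$. If $\rho=0$, stop. Otherwise set

$$N=K+8,\quad \lambda=64L\rho,\quad \xi=\frac{\sigma}{6400L},\quad \eta=\xi N^2,\quad \tau=64L\xi^2N^2.\tag{2.3}$$

As soon as Step 3 or Step 4 finds a point with residual norm at most $\rho-\min\{\tau,\rho/4\}$, call the iteration *successful* and go to Step 6.

**Step 3** Set $z_0=x_t$ and $q_0=0$. For $k=1,\dots,K$, let

$$y_k=z_{k-1}-\frac{K-k}{4}\,q_{k-1}.$$

Compute $d_k,z_k,w_k,g_k$ from $y_k$ by (1.2) and (2.1), evaluate $F(z_k)$, and set

$$q_k=q_{k-1}+\frac{2}{K-k+9}\,(g_k-q_{k-1}).$$

**Step 4** For $k=1,\dots,K$ and each $z\in\{z_{k-1},z_K\}$ with $z\ne z_k$, evaluate $F$ at

$$z_k+s\,\frac{z-z_k}{\|z-z_k\|},\qquad s\in\{\pm\eta,\pm\eta/2\}.$$

**Step 5** If $\|F(z_K)\|\le\rho$ and (1.3) holds for $(x,w)=(z_K,w_K)$, halve $\sigma$ and double $K$. Otherwise halve $K$.

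**Step 6** Let $x_{t+1}$ have the smallest residual norm among $x_t$ and the points evaluated in this iteration. Increase $t$ by one and go to Step 2.

**Remark 2.2.** An iteration takes at most $K$ factorizations, $2K$ Jacobians and $10K$ function values. The inner residuals need not decrease monotonically, but $\|F(x_t)\|$ is nonincreasing. By Lemma 3.3, the test in Step 5 never fails when $K=1$. Hence $K$ is always a positive integer.

## 3 Global Complexity of Algorithm 2.1

We make two assumptions.

**Assumption 3.1.** $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Assumption 3.2.** For some $p\in[2,4]$ and $H\ge0$, the derivative of $F$ of order $l=\lceil p\rceil-1$ exists and satisfies

$$\|F^{(l)}(x)-F^{(l)}(y)\|\le H\|x-y\|^{p-l},\qquad\forall x,y\in\mathbb R^n.$$

Assumption 3.1 is the case $p=2$, $H=L$ of Assumption 3.2. It implies

$$\|F(x+s)-F(x)-J(x)s\|\le \tfrac L2\|s\|^2.\tag{3.1}$$

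We first examine one LM step from an extrapolated point. The residual at that point may be large, and we do not need to bound it.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $\rho>0$ and $\lambda=64L\rho$. Suppose that $\|F(x)\|\le\rho$ and $\lambda\|y-x\|^2\le\rho^2/4$. Then the quantities in (2.1) satisfy*

$$\Psi(z)+\tfrac\lambda4\|d\|^2\le\Psi(x)+\lambda\|y-x\|^2,\tag{3.2}$$

$$\|F(z)-w\|\le\tfrac L2\|d\|^2,\qquad \|g+d\|\le\tfrac1{32}\|d\|\le\tfrac1{31}\|g\|.\tag{3.3}$$

*Proof.* The step $d$ minimizes $\|F(y)+J(y)s\|^2+\lambda\|s\|^2$. Comparing with $s=x-y$ and using (3.1) gives

$$\|w\|^2+\lambda\|d\|^2\le\big(\|F(x)\|+\tfrac L2\|y-x\|^2\big)^2+\lambda\|y-x\|^2\le\|F(x)\|^2+2\lambda\|y-x\|^2.$$

In particular, $\|w\|\le2\rho$ and $L\|d\|^2\le\rho$. The first bound in (3.3) is (3.1), and it yields

$$\|F(z)\|^2\le\|w\|^2+\tfrac94L\rho\|d\|^2\le\|w\|^2+\tfrac\lambda2\|d\|^2.$$

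This proves (3.2). By (2.2), $\|g+d\|\le2L\rho\|d\|/\lambda=\|d\|/32$, and therefore $\|g\|\ge\frac{31}{32}\|d\|$. □

The next lemma shows that four function values on a line either reveal a decrease or establish an approximate convexity inequality.

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\|F(x)\|\le\rho$ and $\|e\|=1$. Suppose that $\eta,\delta>0$ satisfy*

$$L\eta^2\le\rho,\qquad L^2\eta^4+\rho H\eta^p\le\delta/2.\tag{3.4}$$

*If $\Psi(x+se)\ge\Psi(x)-\delta$ for $s\in\{\pm\eta,\pm\eta/2\}$, then*

$$\Psi(x+se)\ge\Psi(x)+s\langle F(x),J(x)e\rangle-4\delta s^2/\eta^2,\qquad 0\le s\le\eta/2.$$

*Proof.* Put $u=J(x)e$ and $R(s)=F(x+se)-F(x)-su$. We must bound from below

$$\psi(s):=\Psi(x+se)-\Psi(x)-s\langle F(x),u\rangle=\langle F(x),R(s)\rangle+\tfrac12\|su+R(s)\|^2.$$

If $\|u\|\ge2\sqrt{L\rho}$, then $\|su+R(s)\|\ge|s|\sqrt{L\rho}$ for $|s|\le\eta$, and (3.1) gives $\psi(s)\ge0$. We may therefore assume that $\|u\|<2\sqrt{L\rho}$.

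Let $A=F''(x)[e,e]$ if $p>2$, and $A=0$ otherwise. Let $B=F'''(x)[e,e,e]$ if $p>3$, and $B=0$ otherwise. Taylor's formula gives

$$R(s)=\tfrac12s^2A+\tfrac16s^3B+E(s),\qquad\|E(s)\|\le\tfrac12H|s|^p.$$

If $p>3$, comparing $F''(x+re)[e,e]$ with $F''(x-re)[e,e]$ shows that $r\|B\|\le L+Hr^{p-2}$ for all $r>0$. Take $r=\sqrt{\rho/L}\ge\eta$. Since $p\le4$, we obtain

$$\sqrt{L\rho}\,\|B\|\le L^2+\rho H\eta^{p-4}.$$

This is trivially true when $p\le3$.

For suitable numbers $c_2,c_3$ we now have

$$\psi(s)=c_2s^2+c_3s^3+\tfrac16s^4\langle u,B\rangle+\langle F(x)+su,E(s)\rangle+\tfrac12\|R(s)\|^2.$$

Since $\|F(x)+su\|\le3\rho$ for $|s|\le\eta$, it follows that

$$|\psi(s)-c_2s^2-c_3s^3|\le2(L^2\eta^2+\rho H\eta^{p-2})s^2\le\delta s^2/\eta^2,\qquad|s|\le\eta.\tag{3.5}$$

Write $c_1=\langle F(x),u\rangle$ and $c'=c_2+\delta/\eta^2$. The four assumed inequalities and (3.5) imply

$$|c_1+c_3\eta^2|\le c'\eta+\delta/\eta,\qquad|c_1+c_3\eta^2/4|\le c'\eta/2+2\delta/\eta.$$

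Hence $|c_3|\eta\le2c'+4\delta/\eta^2$. For $0\le s\le\eta/2$ this gives $c_2+c_3s\ge-3\delta/\eta^2$, and (3.5) completes the proof. □

Define the threshold

$$N^*(\rho,\sigma)=\min\Big\{(L\rho/\sigma^2)^{1/6},\ \chi(\sigma)^{-\frac1{2p-2}}\Big\},$$

where the second entry is $+\infty$ if $H=0$.

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold. If an iteration is unsuccessful and either $K=1$ or $N\le N^*(\rho,\sigma)$, then the test in Step 5 is passed.*

*Proof.* Put $\varphi=\Psi/\lambda$, $\varphi_k=\varphi(z_k)$ and $\Delta=\rho\tau/\lambda=\xi^2N^2$. Since the iteration is unsuccessful, every evaluated point $z$ satisfies

$$\varphi(z)\ge\varphi_0-\Delta,\qquad\|F(z)\|\ge3\rho/4.\tag{3.6}$$

It suffices to prove

$$\|F(z_K)\|\le\rho,\qquad\|g_K\|\le50\xi,\qquad\|F(z_K)-w_K\|\le\min\{\rho/4,\sigma^2/L\}.\tag{3.7}$$

Indeed, (3.6) and (3.7) give $\|w_K\|\ge\rho/2$ and $\|J(z_K)^Tw_K\|\le50\lambda\xi=\sigma\rho/2$.

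If $K=1$, then $y_1=z_0$. By (3.2), $\|F(z_1)\|\le\rho$ and $16L\|d_1\|^2\le\min\{\tau,\rho/4\}$. Thus $\|d_1\|\le18\xi$, and (3.7) follows from (3.3).

Now let $N\le N^*$. Since $\xi\le\sigma/L$, we have $L\eta^2\le\rho/N^2$ and $H\eta^{p-2}\le L/N^2$. Moreover, $\tau=64L\eta^2/N^2$ and $N\ge9$. Hence $\tau\le\rho/4$, and (3.4) holds with $\delta=\rho\tau$.

Write $j=j_k=K-k+8$, $b=b_k=j/4-2$ and $\gamma=2/(j+1)$. Then

$$v_k:=z_k-z_{k-1}=-bq_{k-1}+d_k,\qquad q_k=(1-\gamma)q_{k-1}+\gamma g_k.$$

*(1) Approximate convexity.* Suppose that (3.3) holds at step $k$. Let $z\in\{z_{k-1},z_K\}$, and suppose that $\|F(z_k)\|,\|F(z)\|\le\rho$ and $\|z-z_k\|\le\eta/2$. By (3.1), $\|J(z_k)(z-z_k)\|\le3\rho$. Therefore

$$\lambda^{-1}\big|\langle F(z_k)-w_k,J(z_k)(z-z_k)\rangle\big|\le\tfrac3{128}\|d_k\|^2\le\tfrac1{40}\|g_k\|^2.$$

By Step 4 and (3.6), Lemma 3.2 applies at $z_k$. It gives

$$\varphi(z)\ge\varphi_k+\langle g_k,z-z_k\rangle-\tfrac1{40}\|g_k\|^2-\tfrac4{N^2}\|z-z_k\|^2.\tag{3.8}$$

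*(2) An energy estimate.* Let

$$\kappa_k=\frac{b_k(j_k+1)^2}{4(j_k-1)},\qquad\mathcal E_k=\varphi_k+\kappa_k\|q_k\|^2.$$

Direct calculation shows that $\kappa_{k-1}\ge b(j+4)/4\ge b^2$ and

$$\kappa_k\|q_k\|^2=\frac{b(j-1)}4\|q_{k-1}\|^2+b\langle g_k,q_{k-1}\rangle+\frac b{j-1}\|g_k\|^2.\tag{3.9}$$

We prove by induction that

$$\mathcal E_{k-1}-\mathcal E_k\ge4\|v_k\|^2/j_k,\qquad k=1,\dots,K.\tag{3.10}$$

The earlier inequalities give $\mathcal E_{k-1}\le\mathcal E_0=\varphi_0$. By (3.6), $b^2\|q_{k-1}\|^2\le\Delta$. Since $\lambda\Delta\le\rho^2/4$, Lemma 3.1 applies with $x=z_{k-1}$. It yields (3.3) and

$$\varphi_k+\tfrac14\|d_k\|^2\le\mathcal E_{k-1}\le\varphi_0.$$

Consequently $\|F(z_k)\|\le\rho$, $\|d_k\|\le2\sqrt\Delta$ and $\|v_k\|\le3\sqrt\Delta\le\eta/2$. Thus (3.8) holds with $z=z_{k-1}$. Combining it with (3.3) and (3.9), we get

$$\begin{aligned}\mathcal E_{k-1}-\mathcal E_k&\ge\tfrac54b\|q_{k-1}\|^2+\big(1-\tfrac1{31}-\tfrac1{40}-\tfrac14\big)\|g_k\|^2-\tfrac4{N^2}\|v_k\|^2\\&\ge\tfrac54\big(b\|q_{k-1}\|^2+\tfrac12\|d_k\|^2\big)-\tfrac4{N^2}\|v_k\|^2.\end{aligned}$$

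The Cauchy-Schwarz inequality gives $\|v_k\|^2\le(b+2)\big(b\|q_{k-1}\|^2+\frac12\|d_k\|^2\big)$. As $b+2=j/4$ and $4/N^2\le1/j$, (3.10) follows.

Summing (3.10) and using (3.6), we obtain

$$\sum_{k=1}^K\frac{\|v_k\|^2}{j_k}\le\frac\Delta4,\qquad\sum_{k=1}^K\|v_k\|\le\Big(\frac{N^2}2\cdot\frac\Delta4\Big)^{1/2}\le\frac\eta2.\tag{3.11}$$

Hence (3.8) also holds with $z=z_K$ for every $k$.

*(3) The last corrected step.* Define $a_{k-1}=1/(j_k(j_k+1))$ for $1\le k\le K+1$. For $k\le K$ we have

$$a_k\le\tfrac97a_{k-1},\qquad a_kq_k=\sum_{i=1}^k(a_i-a_{i-1})g_i.$$

Multiply (3.8) with $z=z_{k-1}$ by $a_{k-1}$, multiply (3.8) with $z=z_K$ by $a_k-a_{k-1}$, and sum over $k$. Since $z_K-z_k=\sum_{i>k}v_i$, the result is

$$a_0(\varphi_0-\varphi_K)\ge S_1-\tfrac9{280}\sum_ka_{k-1}\|g_k\|^2-\tfrac4{N^2}S_2,\tag{3.12}$$

where

$$S_1=\sum_ka_{k-1}\langle v_k,q_{k-1}-g_k\rangle,\qquad S_2=\sum_k\Big(a_{k-1}\|v_k\|^2+(a_k-a_{k-1})\|z_K-z_k\|^2\Big).$$

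To bound $S_2$, use

$$\|z_K-z_k\|^2\le(K-k)\sum_{i>k}\|v_i\|^2,\qquad(K-k)(a_k-a_{k-1})\le2a_{k-1},\qquad\sum_{k<i}a_{k-1}\le\frac1{j_i+1}.$$

Together with (3.11), these give $S_2\le2\sum_i\|v_i\|^2/j_i\le\Delta/2$.

To bound $S_1$, put $u_k=g_k-q_{k-1}$ and $e_k=g_k+d_k$. The $k$th summand equals

$$c_k\big(\|q_k\|^2-\|q_{k-1}\|^2\big)+a_{k-1}\Big[\Big(1-\frac{(b+1)\gamma}2\Big)\|u_k\|^2-\langle e_k,u_k\rangle\Big],$$

where $c_k=\frac1{16}-\frac1{4j_k}>0$. Here $c_{k-1}-c_k=a_{k-1}/4$ and $(b+1)\gamma/2\le1/4$. Summation by parts, with $q_0=0$, yields

$$\begin{aligned}S_1&\ge\sum_ka_{k-1}\big(\tfrac14\|q_{k-1}\|^2+\tfrac34\|u_k\|^2-\langle e_k,u_k\rangle\big)\\&\ge\sum_ka_{k-1}\big(\tfrac18\|g_k\|^2-\tfrac12\|e_k\|^2\big).\end{aligned}$$

Now $\|e_k\|\le\|g_k\|/31$ and $\frac18-\frac1{1922}-\frac9{280}\ge\frac1{11}$. Also $a_{K-1}=1/72$ and $a_0\le9/(8N^2)$. Therefore (3.12) implies

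$$\frac{\|g_K\|^2}{792}\le\Big(\frac98+2\Big)\frac\Delta{N^2}=\frac{25}8\xi^2,$$

so $\|g_K\|\le50\xi$. By (3.3), $\|F(z_K)-w_K\|\le1400L\xi^2$. This is at most $\tau\le\rho/4$ and at most $\sigma^2/L$, which proves (3.7). □

We can now bound the total cost.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold. For every $\bar\sigma\in(0,\sqrt{L\rho_0}]$, Algorithm 2.1 generates a $\bar\sigma$-stationary point within $C\mathcal N(\bar\sigma)$ function evaluations, Jacobian evaluations and factorizations, where $C$ is an absolute constant.*

*Proof.* We first show that, throughout the run,

$$\tfrac1{10}N^*(\rho,\sigma)\le K\le\sqrt{L\rho_0}/\sigma.\tag{3.13}$$

Both inequalities hold initially, and every update preserves the second. For the first, decreasing $\rho$ cannot increase $N^*$. Halving $\sigma$ increases $N^*$ by a factor of at most $2^{1/3}$, while $K$ doubles. If $K$ is halved, Lemma 3.3 gives $K\ge2$ and $N^*<K+8\le5K$ for the old value of $K$. This proves (3.13).

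Put $h=L\rho_0/\bar\sigma^2\ge1$, and consider the iterations that start before a $\bar\sigma$-stationary point has been generated. In each of them, $\sigma>\bar\sigma/2$, $\rho>\bar\sigma^2/L$ and $K\le2\sqrt h$. By Remark 2.2, it suffices to sum their values of $K$.

*Case 1: unsuccessful iterations.* While $\sigma$ is fixed, their values of $K$ form a halving sequence with sum at most $2\sqrt{L\rho_0}/\sigma$. The total over all values of $\sigma$ is at most $8\sqrt h$.

*Case 2: successful iterations with $\tau>\rho/4$.* Each multiplies $\rho$ by at most $3/4$. Their total is $O(\sqrt h\,(1+\log h))=O(h^{5/6})$.

*Case 3: successful iterations with $\tau\le\rho/4$.* Each decreases $\rho$ by at least $\tau$. By (2.3) and (3.13),

$$K\le\frac{\tau}{64L\xi^2N}=O\Big(\frac{L\tau}{\sigma^2N^*}\Big)=O\Big(\Big(\frac L{\bar\sigma^2}\Big)^{5/6}\frac\tau{\rho^{1/6}}+\frac{L\tau}{\bar\sigma^2}\chi(\bar\sigma)^{\frac1{2p-2}}\Big).$$

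Over these iterations, $\sum\tau\le\rho_0$ and $\sum\tau\rho^{-1/6}\le\int_0^{\rho_0}r^{-1/6}\,dr=\frac65\rho_0^{5/6}$.

The total cost is therefore $O\big(h^{5/6}+h\chi(\bar\sigma)^{1/(2p-2)}\big)$. The algorithm does not depend on $p$ or $H$, so the same proof with $p=2$ and $H=L$ also gives $O(h)$. Taking the smaller bound proves the theorem. □

The usual stopping test $\|J^TF\|\le\varepsilon$ is covered as well.

**Corollary 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $\|J\|\le M$ on $\mathcal L$. If $0<\varepsilon\le3\min\{L\rho_0^2/M,\sqrt{L\rho_0^3}\}$, then Algorithm 2.1 generates a point with $\|J^TF\|\le\varepsilon$ within $C\mathcal N(\varepsilon/(3\rho_0))$ evaluations.*

*Proof.* Take $\sigma=\varepsilon/(3\rho_0)$. Then (1.3) gives $\|J^TF\|\le2\sigma\rho_0+M\sigma^2/L\le\varepsilon$. □

## 4 Convergence Rate of Algorithm 2.1 to a Solution

### 4.1 The local error bound condition

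We consider the inequality

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|,\qquad c>0.\tag{4.1}$$

The following estimate is a quantitative form of the quadratic convergence in [6].

**Lemma 4.1.** *Let Assumption 3.1 hold. Suppose that $0<\rho=\|F(x_t)\|\le c^2/(1000L)$ and that (4.1) holds at $x_t$. Then $\|d_1\|\le\sqrt2\rho/c$. If (4.1) also holds at $z_1$, then the iteration ends with $x_{t+1}=z_1$, and*

$$\|F(x_{t+1})\|\le500L\rho^2/c^2\le\rho/2.\tag{4.2}$$

*Proof.* Compare $d_1$ with the displacement to a nearest solution. By (3.1),

$$\lambda\|d_1\|^2\le\frac{L^2\rho^4}{4c^4}+\frac{\lambda\rho^2}{c^2}\le\frac{2\lambda\rho^2}{c^2}.$$

Since $\|w_1\|\le\rho$, it follows that

$$\|F(z_1)-w_1\|\le L\rho^2/c^2,\qquad\|J(z_1)^Tw_1\|\le65L\rho\|d_1\|\le92L\rho^2/c.$$

Let $\rho_+=\|F(z_1)\|$, which is at most $\rho$ by (3.2). We may assume that $\rho_+>4L\rho^2/c^2$, so that $\|w_1\|\ge3\rho_+/4$. Choose $s$ with $z_1+s\in X^*$ and $\|s\|\le\rho_+/c$. Then

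$$\|w_1+J(z_1)s\|\le\frac{\rho_+}4+\frac{L\rho_+^2}{2c^2}\le\frac{\rho_+}2.$$

Consequently,

$$\tfrac3{16}\rho_+^2\le\|w_1\|\big(\|w_1\|-\tfrac12\rho_+\big)\le-\langle J(z_1)^Tw_1,s\rangle\le92L\rho^2\rho_+/c^2.$$

Thus $\rho_+\le500L\rho^2/c^2\le\rho/2$, and the iteration is successful at $z_1$. □

**Theorem 4.2.** *Let Assumption 3.1 hold. Suppose that $\{x_t\}$ is infinite and has an accumulation point $x^*\in X^*$, and that (4.1) holds near $x^*$. Then all sufficiently late iterations consist of one LM step, and $\{x_t\}$ converges to $x^*$ quadratically.*

*Proof.* Start from an iterate $x_t$ sufficiently close to $x^*$. By induction and Lemma 4.1, the subsequent residuals at least halve at each iteration, and the steps have total length at most $3\|F(x_t)\|/c$. The iterates therefore remain where (4.1) holds and converge, necessarily to $x^*$. Finally,

$$\|x_{t+1}-x^*\|\le3\|F(x_{t+1})\|/c=O(\|F(x_t)\|^2)=O(\|x_t-x^*\|^2).\qquad\square$$

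### 4.2 The total cost of solving the system

We next assume the gradient dominance condition

$$\|J(x)^TF(x)\|\ge c\|F(x)\|,\qquad\forall x\in\mathcal L,\tag{4.3}$$

with $c>0$. It holds, for example, if $JJ^T\succeq c^2I$ on $\mathcal L$. It also permits rank-deficient Jacobians.

**Lemma 4.3.** *Let Assumption 3.1 and (4.3) hold. Then $X^*\ne\emptyset$, and (4.1) holds on $\mathcal L$. If $\sigma\le c/7$, every $\sigma$-stationary point $x$ satisfies $\|F(x)\|\le11\sigma^2/L$.*

*Proof.* Let $x\in\mathcal L$ and $0<c'<c$, and let $s$ minimize $\|F(x+s)\|+c'\|s\|$. Then $x+s\in\mathcal L$. If $F(x+s)\ne0$, the gradient of $\|F\|$ there has norm at most $c'$, contrary to (4.3). Thus $x+s\in X^*$ and $c'\|s\|\le\|F(x)\|$. Letting $c'\to c$ proves (4.1).

If $x$ is $\sigma$-stationary, then (1.3) and (3.1) give, for every $s$,

$$\|F(x+s)\|\ge\|F(x)\|-2\sigma^2/L-\sigma\|s\|-\tfrac L2\|s\|^2.\tag{4.4}$$

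Let $s$ minimize $\|F(x+s)\|+L\|s\|^2$. Then $x+s\in\mathcal L$, and (4.4) gives $\|s\|\le(1+\sqrt5)\sigma/L$. Since $2L\|s\|<7\sigma\le c$, condition (4.3) again forces $F(x+s)=0$. Substituting this in (4.4) proves the claim. □

**Theorem 4.4.** *Let Assumptions 3.1 and 3.2 and condition (4.3) hold. For every $\varepsilon>0$, Algorithm 2.1 reaches $\|F(x_t)\|\le\varepsilon$ within*

$$O\Big(1+\mathcal N(c)+\log\log\Big(4+\frac{c^2}{L\varepsilon}\Big)\Big)$$

*evaluations. The implied constant is absolute.*

*Proof.* If $\rho_0>c^2/(1000L)$, apply Theorem 3.4 and Lemma 4.3 with $\bar\sigma=c/110$. After $O(\mathcal N(c))$ evaluations, the residual norm is below $c^2/(1000L)$. From then on, Lemma 4.1 applies to every iteration, because (4.1) holds on $\mathcal L$. The result follows from (4.2). □

## 5 Worst-Case Problems

A deterministic method starts at $x_0=0$ and chooses each query point as an arbitrary function of the earlier answers. Each answer consists of $F$ and the entire matrix $J$. The method may know all the constants in our assumptions. Its output is counted as a query.

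### 5.1 A chain with long links

In this section, $\theta=10^{-5}$, and $K,T$ are positive integers with $K\le T/100$. The unknown is $x=(X,Y,Z)$, with each block in $\mathbb R^{3KT}$. Given orthonormal vectors $e_1,\dots,e_{KT}\in\mathbb R^{3KT}$, define

$$u_0=1,\qquad u_j=\begin{cases}\langle e_j,X\rangle,&\text{if }K\text{ divides }j,\\\sqrt K\langle e_j,Z\rangle,&\text{otherwise,}\end{cases}\qquad D=\frac K2\sum_{j=1}^{KT}(u_j-u_{j-1})^2.$$

Then $D$ is quadratic, $D(0)=K/2$ and $\|\nabla^2D\|\le4K^2$. Write $U_i=u_{iK}$ and $\pi_i=\partial D/\partial U_i$, and let

$$\omega(u)=\tfrac12\min\{u^2,1\}\min\{|1-u|,1\}.$$

**Lemma 5.1.** *Suppose that $\|\nabla_ZD\|\le\theta$ and*

$$\pi_i\operatorname{sign}(1-U_i)\ge\omega(U_i)-\theta,\qquad i=1,\dots,T.\tag{5.1}$$

*Then $|U_i-1|\le24\theta$ for all $i$, and $D\le\theta T$.*

*Proof.* Put $\ell_j=K(u_j-u_{j-1})$ and $s_i=U_i-U_{i-1}$, with $\ell_{KT+1}=s_{T+1}=0$. If $K$ does not divide $j$, then $\langle e_j,\nabla_ZD\rangle=\sqrt K(\ell_j-\ell_{j+1})$. By the Cauchy-Schwarz inequality, the numbers $\ell_j$ with $(i-1)K<j\le iK$ lie within $\theta$ of their mean $s_i$.

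Since $\pi_i=\ell_{iK}-\ell_{iK+1}$, we have $|\pi_i-s_i+s_{i+1}|\le2\theta$. Hence

$$(s_i-s_{i+1})\operatorname{sign}(1-U_i)\ge\omega(U_i)-3\theta.\tag{5.2}$$

Note that $\omega(u)\ge1/64$ whenever $u\le1/2$ and $|u|\ge1/4$. Suppose that $k$ is the first index with $U_k\le1/2$. Then $s_k<0$, and either $U_k\ge1/4$ or $s_k\le-1/4$. In both cases, (5.2) gives $s_{k+1}\le-1/64+3\theta$.

We claim that $s_i\le-1/128$ for $k<i\le T+1$. Suppose that this holds through some index $i\le T$. Then $U_{k+1},\dots,U_i$ are at most $1/2$, and at most $64$ of them lie in $(-1/4,1/4)$. By (5.2), each of those indices increases the slope by at most $3\theta$, and the others do not increase it. Therefore

$$s_{i+1}\le-1/64+195\theta\le-1/128.$$

This proves the claim, which contradicts $s_{T+1}=0$. Thus every $U_i$ exceeds $1/2$.

At a minimum of the $U_i$ below $1$, or a maximum above $1$, the left side of (5.2) is nonpositive. There $\omega(U_i)\le3\theta$, which forces $|U_i-1|\le24\theta$. This bound then holds for all $i$. Finally, $|\ell_j|\le49\theta$, so $D=\sum_j\ell_j^2/(2K)\le\theta T$. □

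### 5.2 A system of quadratic equations

Define $F=(f,Q)$ by

$$\begin{aligned}f&=\frac T{50}-\frac K2+D+\frac12\|Y\|^2-\frac29\sum_{i=1}^TU_i^2,\\Q&=K^2\Big(\sum_{i=1}^TU_i^2e_{iK}-\frac23X-Y\Big).\end{aligned}\tag{5.3}$$

Its Jacobian is $7K^2$-Lipschitz, and $\|F(0)\|=T/50$. The linear part of $Q$ does not depend on the vectors $e_j$. This is what keeps a full Jacobian from revealing the whole chain.

**Lemma 5.2.** *Let $T\le\theta^2K^4$. The system (5.3) satisfies (4.3) with $c=\theta/20$. If at most $T/250$ of $U_1,\dots,U_T$ are nonzero, then $\|F(x)\|>\frac12\|F(0)\|$.*

*Proof.* It suffices to consider $x\in\mathcal L$. Put

$$R=Q/K^2,\qquad R_i=\langle e_{iK},R\rangle,\qquad Y_i=\langle e_{iK},Y\rangle,\qquad\zeta_i=U_i^2-\tfrac23U_i.$$

Then $\zeta_i=Y_i+R_i$ and $\|R\|^2\le T^2/K^4\le\theta^2T$. We have $Y_i^2/4\ge\zeta_i^2/8-R_i^2/4$. Moreover, $\zeta_i^2/8-2U_i^2/9$ vanishes at $U_i=0$ and is always at least $-1$, since it can be negative only when $|U_i|\le2$. If $\nu$ is the number of nonzero $U_i$, it follows that

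$$f\ge\frac T{50}-\frac K2+\frac14\|Y\|^2-\nu-\theta T.\tag{5.4}$$

For $\nu\le T/250$ this gives $f>T/100$, which proves the second assertion. Since $f\le T/50$ and $\nu\le T$, it also gives $\|Y\|\le3\sqrt T\le3\theta K^2$ throughout $\mathcal L$.

Suppose now that $F\ne0$ and $\|J^TF\|\le\theta\|F\|/20$. The $Y$-block of $J^TF$ is $fY-K^2Q$. Hence

$$\|Q\|\le3\theta|f|+\theta\|F\|/20,$$

so $\|F\|\le2|f|$ and $f\ne0$. Set $\Lambda=K^2Q/f$ and $\beta=f/K^4$. Then $R=\beta\Lambda$ and $|\beta|\le\theta^2$.

Write $\Lambda_i=\langle e_{iK},\Lambda\rangle$, and let the subscript $\perp$ denote the component orthogonal to all the $e_{iK}$. The components of $J^TF/f$ show that each of

$$\|\nabla_ZD\|,\qquad\|Y-\Lambda\|,\qquad\tfrac23\|\Lambda_\perp\|,\qquad\big|\pi_i-\tfrac49U_i+(2U_i-\tfrac23)\Lambda_i\big|\tag{5.5}$$

is at most $\theta/10$. In particular, $|(1+\beta)\Lambda_i-\zeta_i|\le\theta/10$. Using the identity

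$$(2U_i-\tfrac23)\zeta_i-\tfrac49U_i=2U_i^2(U_i-1),$$

we obtain

$$\big|(1+\beta)\pi_i-2U_i^2(1-U_i)\big|\le\tfrac\theta4(1+|U_i|).$$

Therefore

$$\pi_i\operatorname{sign}(1-U_i)\ge U_i^2|1-U_i|-\tfrac\theta3(1+|U_i|)\ge\omega(U_i)-\theta.$$

The last inequality is immediate for $|U_i|\le2$. For $|U_i|>2$ it follows from $U_i^2|1-U_i|\ge1+|U_i|$.

Lemma 5.1 now gives $|U_i-1|\le24\theta$ and $D\le\theta T$. It follows that $|Y_i|\le0.34$, and (5.5) gives $\|Y_\perp\|\le\theta$. Thus

$$f\le T(0.02+\theta+0.058-0.222)+\theta^2<-T/50.$$

This contradicts $x\in\mathcal L$. □

### 5.3 A single smooth equation

Using the potential from [2], define

$$F(x)=\frac T{50}-\frac K2+D+\sum_{i=1}^TV(U_i),\qquad V(u)=\int_0^u\frac{s^2(s-1)}{1+s^2}\,ds.\tag{5.6}$$

Again $F(0)=T/50$. The second, third and fourth derivatives of $V$ are bounded. Hence there is an absolute constant $C_1\ge1$ such that $J$ is $C_1K^2$-Lipschitz and Assumption 3.2 holds with $H=C_1$ for every $p\in(2,4]$.

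**Lemma 5.3.** *Both conclusions of Lemma 5.2 hold for (5.6), without the restriction $T\le\theta^2K^4$.*

*Proof.* We have $V(0)=0$ and $\min V=V(1)=\pi/4-(1+\log2)/2\in(-0.062,-0.061)$. This gives the second conclusion.

If $\|\nabla F(x)\|\le\theta$, the hypotheses of Lemma 5.1 hold, because $-V'(u)\operatorname{sign}(1-u)\ge\omega(u)$. Then $V(U_i)\le-0.06$ for all $i$, and

$$F(x)\le T(0.02+\theta-0.06)<-T/50.$$

Such a point lies outside $\mathcal L$, which proves (4.3). □

### 5.4 The lower bound

**Theorem 5.4.** *There are absolute constants $c_0,h_0>0$ with the following property. Let $L,\rho_0,c>0$ satisfy $L\rho_0/c^2\ge h_0$, and let $p\in(2,4]$ and $H\ge0$. For every deterministic method there are $n$ and $F:\mathbb R^n\to\mathbb R^n$ such that:*

*(1) Assumptions 3.1 and 3.2 and condition (4.3) hold, and $\|F(0)\|=\rho_0$;*

*(2) the first $\lfloor c_0\mathcal N(c)\rfloor$ queries have residual norm greater than $\rho_0/2$, and none of them is $(c/7)$-stationary.*

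*If $H=0$, then $F$ is quadratic.*

*Proof.* Consider either (5.3) or (5.6). When the method makes its $j$th query, with $j\le KT$, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $X$- and $Z$-blocks of all queries so far. There are fewer than $3KT$ constraints, so this is possible.

At the $j$th query, $u_l=0$ for all $l\ge j$. The function $D$ couples only neighboring coordinates, and both $u^2$ and $V(u)$ vanish at zero together with their first derivatives. Hence the values of $F$ and $J$ at that query depend only on $e_1,\dots,e_j$. All answers are thus consistent with the final system. By Lemmas 5.2 and 5.3, the first $\lfloor KT/250\rfloor$ queries fail to halve the residual norm.

It remains to choose the parameters. Put $h=L\rho_0/c^2$, $\chi=\chi(c)$ and

$$c'=\theta/20,\qquad\rho'=T/50,\qquad L'=hc'^2/\rho'.$$

A rescaling $F(x)\mapsto aF(x/b)$ leaves $h$ and $\chi$ unchanged. It can be chosen to carry $(c',\rho',L')$ to $(c,\rho_0,L)$.

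*Case 1: $\min\{1,\chi\}^{1/(2p-2)}\le h^{-1/6}$.* Use (5.3) with $T=\lfloor\theta^2K^4\rfloor$, and take the largest $K$ for which $7K^2\le L'$. Then $K=\Theta(h^{1/6})$, and $K\le T/100$ if $h_0$ is large. The system is quadratic, and $KT=\Theta(h^{5/6})$.

*Case 2: $\min\{1,\chi\}^{1/(2p-2)}>h^{-1/6}$.* Use (5.6) with

$$K=\big\lceil C_1\min\{1,\chi\}^{-1/(2p-2)}\big\rceil,$$

and take the largest $T$ for which $C_1K^2\le L'$. Then $K=O(h^{1/6})$ and $T=\Theta(h/K^2)$, so $K\le T/100$ if $h_0$ is large. Moreover,

$$C_1c'^{\,p-2}/L'^{\,p-1}\le C_1K^{-(2p-2)}\le\chi.$$

The rescaled equation therefore satisfies Assumption 3.2, and $KT=\Theta(h/K)$.

In both cases $KT=\Theta(\mathcal N(c))$. Appending zero equations makes the system square. By Lemma 4.3, a $(c/7)$-stationary point has residual norm below $c^2/L\le\rho_0/2$, which completes the proof. □

Since $\mathcal N(7\sigma)\ge\mathcal N(\sigma)/49$, Theorem 5.4 matches Theorem 3.4 and the global term of Theorem 4.4 up to absolute constants. Taking $H$ large gives the matching bound $\Omega(h)$ when only Assumption 3.1 is imposed.

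## 6 Conclusions

For deterministic methods in unrestricted dimension and large $h$, the number of evaluations needed to reach a $\sigma$-stationary point is $\Theta(\mathcal N(\sigma))$ for $2<p\le4$. It is $\Theta(h^{5/6})$ for quadratic systems and $\Theta(h)$ under Lipschitz continuity of the Jacobian alone. One LM method attains these bounds and retains local quadratic convergence.

The method needs an upper bound for $L$. Its numerical constants were chosen for the proofs, and we have not tested it computationally. The hard systems satisfy gradient dominance but have nonisolated solutions. We leave open whether square systems with a uniformly invertible Jacobian can be solved faster, and whether the lower bounds extend to randomized methods.
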